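# DL-Lite Ontologies with One Hidden Concept Name Are Not Polynomial Query Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konev, Lutz, Ozaki and Wolter proved that DL-Lite ontologies with nested existential restrictions can be learned with polynomially many membership and equivalence queries of polynomial size. Their learner knows every symbol of the target, and the size of the target counts every occurrence of a subconcept. We show that neither convention can be relaxed. There are three main results: (1) if a single concept name is hidden, then targets of size $N$ require queries of total size $2^{\Omega(N^{1/9})}$, even when the learner may use any number of auxiliary symbols; (2) the same bound holds when nothing is hidden but repeated subconcepts are counted only once; and (3) under standard cryptographic assumptions, one hidden concept name rules out polynomial time learning with any efficiently evaluable hypotheses, both for DL-Lite and for the fragment $\mathcal{EL}_{\mathsf{lhs}}$ of $\mathcal{EL}$. Results (1) and (2) are unconditional.

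## 1. Introduction

An ontology fixes the vocabulary of an application domain and describes how its terms are related, usually in a description logic (DL). Building one takes a domain expert and an ontology engineer. Konev et al. (2018) modelled their dialogue in Angluin's (1988) framework of exact learning. The engineer asks whether the target ontology entails a given inclusion, or submits a hypothesis and receives an inclusion on which it is wrong. They proved that ontologies in DL-Lite$^\exists_{\mathcal R}$ and DL-Lite$^\exists_{\mathcal R,\mathsf{horn}}$ are polynomial query learnable, and that $\mathcal{EL}_{\mathsf{lhs}}$ ontologies are polynomial time learnable.

These theorems rest on two conventions:

1. The expert tells the engineer every symbol of the target.
2. Concepts are written out in full, so a subconcept contributes to the size of the target each time it occurs.

One would like to drop both. An expert may rely on a notion for which the domain has no word, and the engineer should then be able to invent one. Likewise, an ontology with many copies of the same subconcept has a short description, and one would like to learn it at a cost polynomial in that description. There is some reason for optimism. Unnamed notions behave like states of an automaton, and deterministic automata can be learned without seeing their states (Angluin, 1987).

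We show that both improvements are impossible. Table 1 summarises the results.

| | All symbols known | One hidden concept name | All symbols known, subconcepts shared |
|---|---|---|---|
| DL-Lite$^\exists_{\mathcal R}$, DL-Lite$^\exists_{\mathcal R,\mathsf{horn}}$ | polynomial query learnable | **not** polynomial query learnable | **not** polynomial query learnable |
| $\mathcal{EL}_{\mathsf{lhs}}$ | polynomial time learnable | **not** polynomial time learnable (cryptographic assumption) | not considered |

*Table 1: The first column is due to Konev et al. (2018). The other results are proved here.*

The DL-Lite targets that we use consist of at most three concept inclusions over two role names. The lower bound allows unlimited computation, membership queries of any size, and hypotheses with arbitrary auxiliary concept and role names. In particular, a small correct hypothesis always exists. It follows that hidden symbols also destroy the learnability of DL-Lite$_{\mathcal R}$, the logic underlying OWL 2 QL, which is trivially learnable when its signature is known.

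After the preliminaries in Section 2, we encode deterministic automata as TBoxes in Section 3. Inverse roles make the behaviour of the automaton logically irrelevant on all inputs except repetitions $uu\cdots u$. Its state is stored in the position at which the one hidden name occurs. In Section 4 we let the automata test two strings for equality by random parity checks. On each query, almost all targets then agree with a TBox that tests equality exactly, and we prove that no small hypothesis captures that TBox. Section 5 contains the cryptographic lower bounds. Related work is discussed in Section 6.

## 2. Preliminaries

### 2.1 Description Logics

A *role* $\rho$ is a role name $r$ or its inverse $r^-$. *Concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists\rho.C$, with the usual semantics. We abbreviate $\exists\rho_1.\cdots\exists\rho_n.C$ by $\exists\rho_1\cdots\rho_n.C$. A *basic concept* is a concept name or has the form $\exists\rho.\top$. A *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and role inclusions (RIs) $\rho\sqsubseteq\rho'$. We consider the following logics.

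- DL-Lite$^\exists_{\mathcal R}$ admits RIs, and CIs whose left-hand side is basic.
- DL-Lite$^\exists_{\mathcal R,\mathsf{horn}}$ also admits conjunctions of basic concepts on the left.
- DL-Lite$_{\mathcal R}$ admits RIs, and CIs between basic concepts.
- $\mathcal{EL}_{\mathsf{lhs}}$ admits CIs without inverse roles whose right-hand side is a concept name.

We write $|\mathcal T|$ for the length of $\mathcal T$, counting each name as one symbol. We write $\|\mathcal T\|$ for the number of inclusions plus the number of distinct subconcepts in $\mathcal T$. Thus $\|\mathcal T\|\le|\mathcal T|$, and $\|\mathcal T\|$ measures the size of $\mathcal T$ when subconcepts are shared.

We identify a concept with the tree whose nodes are labelled with sets of concept names and whose edges are labelled with roles. An element $d$ satisfies $C$ iff there is a homomorphism from this tree that sends the root to $d$. We call $e$ a *$\rho$-successor* of $d$ in $\mathcal I$ if $(d,e)\in\rho^{\mathcal I}$.

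The following regularity property of canonical models is standard (see, for example, Botoeva et al., 2016).

**Lemma 1.** *Let $\mathcal H$ be a DL-Lite$^\exists_{\mathcal R,\mathsf{horn}}$ TBox and $A$ a concept name. There is an interpretation $\mathcal I_{A,\mathcal H}$ whose domain is a rooted tree, with role edges only between parents and children, such that:*

1. *$\mathcal H\models A\sqsubseteq C$ iff the root satisfies $C$;*
2. *the subtrees of $\mathcal I_{A,\mathcal H}$, each consisting of an element and all its descendants, have at most $\|\mathcal H\|+1$ isomorphism types.*

*Proof.* Start with a root labelled $A$ and apply the following rules fairly. If $d$ satisfies the left-hand side of a CI that has not yet been applied at $d$, attach a fresh copy of its right-hand side, identifying the root of the copy with $d$. If an RI requires a further role on an edge, add it. The limit is a model of $\mathcal H$. It maps homomorphically into any model of $\mathcal H$, with the root sent to any given instance of $A$. This proves Point 1.

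Every non-root element $d$ is created as the witness of a subconcept $\exists\rho.D$ of $\mathcal H$. Left-hand sides depend only on the labels of an element and of its incident edges. Applying a CI outside the subtree of $d$ changes neither this subtree nor the edge above it. Hence $\exists\rho.D$ determines the subtree of $d$. ∎

### 2.2 Exact Learning

The learner is given a finite signature $\Sigma$. Symbols of the target $\mathcal T$ that are not in $\Sigma$ are *hidden*. A *$\Sigma$-inclusion* is an inclusion over $\Sigma$ in the logic under consideration. Two TBoxes are *$\Sigma$-inseparable* if they entail the same $\Sigma$-inclusions. The learner must output a TBox that is $\Sigma$-inseparable from $\mathcal T$, using two kinds of queries.

- A *membership query* asks whether $\mathcal T$ entails a given $\Sigma$-inclusion.
- An *equivalence query* submits a TBox $\mathcal H$, which may use arbitrary symbols. The oracle either confirms $\Sigma$-inseparability or returns a $\Sigma$-inclusion entailed by exactly one of $\mathcal H$ and $\mathcal T$.

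A class of TBoxes is *polynomial query learnable* if it has a learner for which, at every step, the total size of the queries posed so far is polynomial in the sizes of the target and of the largest counterexample seen so far. Every query has size at least one. *Polynomial time learnability* bounds the running time in the same way. If targets and hypotheses use only symbols from $\Sigma$ and size means $|\cdot|$, these are the definitions of Konev et al. (2018).

## 3. Encoding Automata in DL-Lite$^\exists_{\mathcal R}$ TBoxes

Fix integers $m\ge1$ and $k,w\ge2$, and let $L=wmk+1$. For $1\le j\le L$, the *tags of level $j$* are the concept names in
$$
\Gamma_j=\begin{cases}\{P_j^0,P_j^1\}&\text{if $w$ divides $j$,}\\ \{P_j^0\}&\text{otherwise.}\end{cases}
$$
The signature $\Sigma$ consists of all tags, the concept names $A$ and $U$, and the role names $r$ and $s$.

A *word* is an element of $\Gamma_1\times\dots\times\Gamma_L$. It encodes $mk$ bits, one at each level divisible by $w$. For $u\in\{0,1\}^m$, let $[u]$ be the word that encodes $k$ consecutive copies of $u$. Words of this form are *periodic*.

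### 3.1 TBoxes for Sets of Words

We first associate a large TBox with every set of words. It is designed so that only the periodic words matter. The following example shows the mechanism.

**Example 2.** Let $W=\exists s.\exists s^-.D_1\sqcap\exists s.\exists s^-.D_2$ and $V=\exists s.(\exists s^-.D_1\sqcap\exists s^-.D_2)$. In general, $W$ does not imply $V$. But an instance of $W$ that satisfies $D_1$ or $D_2$ does satisfy $V$, because it can itself serve as the missing $s^-$-successor. At such an element, it makes no difference whether a TBox asserts $W$ or $W\sqcap V$.

A *conflict* is a pair of tags $\tau=\{P_i^b,P_j^{1-b}\}$ with $w\mid i$ and $j=i+wm$. A word is periodic iff it contains no conflict. Let $\Theta$ be the set of conflicts. For $\tau$ as above and $J\subseteq\Theta$, put
$$
D_\tau=\exists (r^-)^{L-i}.P_i^b\sqcap\exists (r^-)^{L-j}.P_j^{1-b},
\qquad
V_J=\exists s.\bigsqcap_{\tau\in J}\exists s^-.D_\tau .
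$$
Both exponents are positive, since $w$ does not divide $L$. Let $V=V_\Theta$ and $W=\bigsqcap_{\tau\in\Theta}V_{\Theta\setminus\{\tau\}}$. Then $|V|=O(L^2)$ and $|W|=O(L^3)$. As in Example 2,
$$
\emptyset\models W\sqcap D_\tau\sqsubseteq V\qquad\text{for all }\tau\in\Theta. \tag{1}
$$

We also need elements that satisfy almost everything. They make it useless for a query to follow $r$ without naming the next tag. Let $K$ be the conjunction of all concept names in $\Sigma$, and let $K_j$ be the conjunction of those not in $\Gamma_j$. Let $\alpha_U$ be the CI
$$
U\sqsubseteq\exists r.K\sqcap\exists r^-.K\sqcap\exists s.K\sqcap\exists s^-.K .
$$
Induction on concepts gives the following property of every model of $\alpha_U$.

> **(U)** Instances of $K$ satisfy all concepts over $\Sigma$. Instances of $U$ satisfy all existential restrictions over $\Sigma$. Hence instances of $K_j$ satisfy all concepts over $\Sigma$ that have no tag of level $j$ as a top-level conjunct.

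Now let $Z$ be a set of words. For a word $z$, put $E_z=W\sqcap V$ if $z\in Z$ and $E_z=W$ otherwise. For a prefix $v$ of length $j<L$, put
$$
E_v=\exists r.K_{j+1}\sqcap\bigsqcap_{a\in\Gamma_{j+1}}\exists r.(a\sqcap E_{va}).
$$
Finally, with $\varepsilon$ the empty prefix, let
$$
\mathcal T_Z=\{\alpha_U,\ A\sqsubseteq E_\varepsilon\}.
$$
Clearly $Z\subseteq Z'$ implies $\mathcal T_{Z'}\models\mathcal T_Z$.

**Lemma 3.** *If $Z$ and $Z'$ contain the same periodic words, then $\mathcal T_Z$ and $\mathcal T_{Z'}$ are logically equivalent.*

*Proof.* Consider a homomorphism from $E_\varepsilon$ to an interpretation, and let $d$ be the image of the node for a non-periodic word $z$. Then $d$ ends an $r$-path that carries the tags of $z$, so it satisfies $D_\tau$ for some conflict $\tau$. It also satisfies $W$, and hence $V$ by (1). Thus adding all non-periodic words to $Z$ yields an equivalent TBox. The same holds for $Z'$. ∎

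### 3.2 Storing the State with One Concept Name

An *automaton* $M$ has states $0,\dots,w-1$, initial state $0$, a set of accepting states, and a deterministic transition function $\delta$ on tags. We require $\delta(q,a)=q$ unless the level of $a$ is divisible by $w$. Since tags determine their levels, transitions may depend on the position in the word. Let $Z(M)$ be the set of accepted words.

For $Z=Z(M)$, the concept $E_v$ depends only on the length $j$ of $v$ and the state $q$ reached on $v$. It equals $E_{j,q}$, where $E_{L,q}$ is $W\sqcap V$ for accepting $q$ and $W$ otherwise, and
$$
E_{j,q}=\exists r.K_{j+1}\sqcap\bigsqcap_{a\in\Gamma_{j+1}}\exists r.(a\sqcap E_{j+1,\delta(q,a)})\qquad(j<L).
$$
Consequently,
$$
\|\mathcal T_{Z(M)}\|=O(wL^3). \tag{2}
$$

A fresh name for every $E_{j,q}$ would give a short TBox. To make do with a single name $X$, we use it only when $q=j\bmod w$. Put $G_{L,q}=E_{L,q}$ and, for $j<L$,
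$$
S_{j,q}=\bigsqcap_{a\in\Gamma_{j+1}}\exists r.(a\sqcap G_{j+1,\delta(q,a)}),
\qquad
G_{j,q}=\begin{cases}\exists r.K_{j+1}\sqcap X&\text{if }q=j\bmod w,\\ \exists r.K_{j+1}\sqcap S_{j,q}&\text{otherwise.}\end{cases}
$$
Define
$$
\mathcal T^X_M=\Big\{\alpha_U,\quad A\sqsubseteq G_{0,0},\quad X\sqsubseteq\bigsqcap_{0\le j<L}S_{j,\,j\bmod w}\Big\}.
$$

**Example 4.** Let $w=3$ and suppose that $M$ enters state $2$ at level $6$. The concept is written out until level $8$, where it ends in $\exists r.K_9\sqcap X$. The name $X$ now demands the continuations $S_{j,\,j\bmod 3}$ for all $j$. Those with $j\ne8$ are already witnessed by the successor in $K_9$. Only $S_{8,2}$ adds anything, and it is the correct continuation.

**Lemma 5.** *$\mathcal T^X_M$ and $\mathcal T_{Z(M)}$ are $\Sigma$-inseparable, and $|\mathcal T^X_M|=O(wL^3)$.*

*Proof.* Every model of $\mathcal T^X_M$ satisfies $G_{j,q}\sqsubseteq\exists r.K_{j+1}\sqcap S_{j,q}$ for $j<L$. By downward induction on $j$, it satisfies $G_{j,q}\sqsubseteq E_{j,q}$. It is therefore a model of $\mathcal T_{Z(M)}$.

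Conversely, take a model $\mathcal J$ of $\mathcal T_{Z(M)}$ and set
$$
X^{\mathcal J}=U^{\mathcal J}\cup\bigcup_{0\le i<L}(E_{i,\,i\bmod w})^{\mathcal J}.
$$
By downward induction, $\mathcal J$ satisfies $E_{j,q}\sqsubseteq G_{j,q}$ for $j\le L$ and $E_{j,q}\sqsubseteq S_{j,q}$ for $j<L$. In particular, it satisfies $A\sqsubseteq G_{0,0}$. Since $U^{\mathcal J}\subseteq X^{\mathcal J}$, Property (U) extends to concepts that contain $X$.

Let $d\in X^{\mathcal J}$ and $j<L$. We show that $d$ satisfies $S_{j,\,j\bmod w}$. If $d\in U^{\mathcal J}$, this follows from (U). Otherwise $d$ satisfies some $E_{i,\,i\bmod w}$. The case $i=j$ has just been treated. If $i\ne j$, then $d$ has an $r$-successor in $K_{i+1}$, which by (U) witnesses every conjunct of $S_{j,\,j\bmod w}$. Thus $\mathcal J$ is a model of $\mathcal T_M^X$, and inseparability follows.

For the size bound, unfold $S_{j,\,j\bmod w}$. It branches in two at the next level divisible by $w$, if there is one. On each branch the state $q$ then stays constant for $w$ consecutive levels, one of which is congruent to $q$ modulo $w$. The branch ends there, unless it reaches level $L$ first. So the unfolding has size $O(wL)$, apart from at most two concepts $E_{L,q}$ of size $O(L^3)$. These occur only if $j\ge L-2w$. Summing over $j$ gives the bound. ∎

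## 4. Limits of Polynomial Query Learnability

In this section, inclusions and hypotheses may be formulated in DL-Lite$^\exists_{\mathcal R,\mathsf{horn}}$. All counterexamples will have the form $A\sqsubseteq C$, so the results apply to both DL-Lite dialects. We analyse the two kinds of queries in turn and then give the strategy of the oracle.

### 4.1 Membership Queries

Fix a conjunction $B$ of distinct basic concepts over $\Sigma$. Take the tree of $B\sqcap E_\varepsilon$ if $A$ is a conjunct of $B$, and the tree of $B$ otherwise. Add an element $\star$ that belongs to all concept names. Join $\star$ to every instance of $U$, itself included, by $r$ and $s$ in both directions. Call the resulting interpretation $\mathcal I_Z$.

**Lemma 6.** *For every concept $C$ over $\Sigma$, $\mathcal T_Z\models B\sqsubseteq C$ iff the root of $\mathcal I_Z$ satisfies $C$.*

*Proof.* The interpretation $\mathcal I_Z$ satisfies $\alpha_U$. Its instances of $A$ other than the root belong to $U$, and so satisfy $E_\varepsilon$ by (U). Hence it is a model of $\mathcal T_Z$ whose root satisfies $B$.

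Conversely, let $d$ satisfy $B$ in a model of $\mathcal T_Z$. There is a homomorphism $h$ from $\mathcal I_Z$ without $\star$ to this model that sends the root to $d$. By induction, $h$ preserves all concepts over $\Sigma$ that hold in $\mathcal I_Z$. Indeed, an existential restriction can be witnessed by $\star$ only at an instance of $U$, and then (U) applies to its image. ∎

If $A$ is not a conjunct of $B$, then $\mathcal I_Z$ does not depend on $Z$. Otherwise its elements, apart from $\star$, are as follows.

- The *trunk nodes* are the prefixes of words. The level of a trunk node is its length. The root $\varepsilon$ carries the concept names in $B$, and every other trunk node carries only its last tag. Trunk nodes of level $L$ are called *leaves*.
- Each trunk node of level $j<L$ has a *decoy*, its $r$-successor labelled $K_{j+1}$.
- The *hubs* of a leaf $z$ are its $s$-successors. There is one for each conjunct of $W$, and one for $V$ if $z\in Z$.
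- The *probes* of $z$ are the copies of the concepts $D_\tau$ attached to its hubs. A probe node at distance $i$ from the root of its probe has level $L-i$.
- Each conjunct $\exists\rho.\top$ of $B$ contributes an unlabelled *stub* adjacent to the root.

A probe consists of two $r^-$-paths and is labelled only at their far ends. Thus every $r$-successor of a probe node is an unlabelled probe node.

The next lemma says that a membership query, however large, can only ask whether $Z$ contains all words from some set.

**Lemma 7.** *If $\mathcal T_Z$ and $\mathcal T_{Z'}$ both entail a $\Sigma$-inclusion, then so does $\mathcal T_{Z\cap Z'}$.*

*Proof.* These TBoxes entail only trivial RIs. By Lemma 6, it suffices to consider CIs $B\sqsubseteq C$ in which $A$ is a conjunct of $B$. Regard every $\mathcal I_Z$ as an induced subinterpretation of the one for the set of all words. Only hubs for $V$ and their probes can be missing. Say that $d$ *covers* $e$ if one of the following holds:

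- $d=e$;
- $d$ and $e$ are hubs of the same leaf;
- $d$ and $e$ are probe nodes of the same leaf and have the same level;
- $e$ is a probe node of a leaf $z$, and $d$ is the prefix of $z$ with the same level as $e$.

The lemma follows from the next claim, applied with $d=e=\varepsilon$.

**Claim.** For all $Z$ and $Z'$, if $d$ is an element of $\mathcal I_{Z\cap Z'}$ that covers $e$, and $d\in C^{\mathcal I_Z}$ and $e\in C^{\mathcal I_{Z'}}$, then $d\in C^{\mathcal I_{Z\cap Z'}}$.

We use induction on $C$. Only the case $C=\exists\rho.C'$ needs an argument. If $d$ is an instance of $U$, we are done by (U). Otherwise neither $d$ nor $e$ is adjacent to $\star$. Choose $\rho$-successors $d'$ of $d$ and $e'$ of $e$ that satisfy $C'$ in $\mathcal I_Z$ and $\mathcal I_{Z'}$, respectively.

The induction hypothesis may also be used with $Z$ and $Z'$ exchanged. So we are done whenever one of $d',e'$ covers the other and is a $\rho$-successor of $d$ in $\mathcal I_{Z\cap Z'}$. We distinguish four cases.

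1. *$\rho=r$ and $d$ is a trunk node.* Its level $j$ is less than $L$. If no tag of level $j+1$ is a top-level conjunct of $C'$, then the decoy of $d$ satisfies $C'$ by (U). Otherwise $d'$ and $e'$ both carry such a tag $a$. Then $e$ is not a probe node, so $e=d$ and $d'=e'=da$.

2. *$\rho=s$ and $d$ is a leaf.* Then $e$ is $d$ or the root of a probe of $d$. So $d'$ and $e'$ are hubs of $d$ and cover each other. At least one of them belongs to $\mathcal I_{Z\cap Z'}$, because if both are the hub for $V$, then $d\in Z\cap Z'$.

3. *$\rho=s^-$ and $d$ is a hub of a leaf $z$.* Each of $d',e'$ is $z$ or the root of a probe of $z$. If $e'=z$, then $e'$ covers $d'$ and is an $s^-$-successor of $d$. Otherwise $d'$ covers $e'$, and $d'$ belongs to $\mathcal I_{Z\cap Z'}$ because $d$ does.

4. *All other cases.* There are three possibilities:
   - the step is between the root and a stub, and $d'=e'$;
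   - $d$ and $e$ are roots of probes, and $d',e'$ are their hubs;
   - both elements move one level in the same direction, each within its probe or along the trunk towards the root.

   In each of them, $d'$ covers $e'$ and belongs to $\mathcal I_{Z\cap Z'}$. ∎

### 4.2 Equivalence Queries

A hypothesis might use inverse roles and auxiliary symbols to describe $\mathcal T_Z$ more succinctly than any automaton can. We show that short counterexamples prevent this.

For a prefix $v=a_1\cdots a_j$, write
$$
\langle v\rangle C=\exists r.(a_1\sqcap\exists r.(a_2\sqcap\cdots\exists r.(a_j\sqcap C)\cdots)),
$$
with $\langle\varepsilon\rangle C=C$. A *test* is a CI $A\sqsubseteq\langle v\rangle C$ in which $C$ is a tag, $\exists r.\top$, $\exists s^-.\top$, some $D_\tau$, or $V$. Tests have length $O(L^2)$. In this subsection, $\mathcal I_Z$ is the interpretation for $B=A$.

**Lemma 8.**

1. *$\mathcal T_Z\models A\sqsubseteq\langle v\rangle C$ iff $v$ satisfies $C$ in $\mathcal I_Z$.*
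2. *A periodic leaf $z$ satisfies no $D_\tau$, and it satisfies $V$ iff $z\in Z$.*

*Proof.* The only $r$-successor of a trunk node $v'$ that carries a given tag $a$ of the next level is $v'a$. So Point 1 follows from Lemma 6.

The $r^-$-paths from $z$ run along the trunk, and $z$ contains no conflict. Hence $z$ satisfies no $D_\tau$. The $r^-$-paths from the root of a probe for $\tau'\ne\tau$ stay in that probe, which lacks a tag of $\tau$. Thus the hub for $V_{\Theta\setminus\{\tau\}}$ does not satisfy $\exists s^-.D_\tau$. It follows that only the hub for $V$ can witness $V$ at $z$. ∎

**Lemma 9.** *Suppose that $\mathcal H$ and $\mathcal T_Z$ entail the same tests. Then there is a nondeterministic finite automaton (NFA) with at most $\|\mathcal H\|+1$ states that accepts a periodic word iff it belongs to $Z$.*

*Proof.* The states are the isomorphism types of subtrees of $\mathcal I_{A,\mathcal H}$, and the initial state is the type of the whole tree. There is an $a$-transition from the type of $d$ to the type of $d'$ whenever $d'$ is a child and an $r$-successor of $d$ that carries the tag $a$. The type of $d$ is accepting if $d$ satisfies $V$ within its own subtree.

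An accepting run on a periodic word $z$ lifts to a descending path from the root. Hence $\mathcal H\models A\sqsubseteq\langle z\rangle V$, and $z\in Z$ by Lemma 8.

Conversely, let $z\in Z$ be periodic. Then $\mathcal H\models A\sqsubseteq\langle z\rangle V$. So there is an $r$-path $d_0,\dots,d_L$ from the root of $\mathcal I_{A,\mathcal H}$ that carries the tags of $z$ and ends in an instance of $V$. Agreement on tests gives:

> $(\ast)$ If $d_j$ satisfies a tag, $\exists r.\top$, $\exists s^-.\top$ or some $D_\tau$, then so does the prefix of $z$ of length $j$ in $\mathcal I_Z$.

By $(\ast)$, $d_{j-1}$ carries no tag of level $j+1$, so $d_{j+1}\ne d_{j-1}$. The path starts at the root and never turns back. Hence each $d_{j+1}$ is a child of $d_j$, and we obtain a run on $z$.

It remains to show that this run is accepting. Let $e$ be an $s$-successor of $d_L$ that witnesses $V$. By $(\ast)$, $d_{L-1}$ does not satisfy $\exists s^-.\top$. So $e\ne d_{L-1}$, and $e$ is a child of $d_L$.

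For each $\tau$, let $e_\tau$ be an $s^-$-successor of $e$ that satisfies $D_\tau$. By $(\ast)$ and Lemma 8, $e_\tau\ne d_L$, so $e_\tau$ is a child of $e$. An $r^-$-path from $e_\tau$ could leave the subtree of $e$ only by a step from $e$ to $d_L$. Then $d_L$ would satisfy $\exists r.\top$, contradicting $(\ast)$. Hence $d_L$ satisfies $V$ within its own subtree. ∎

### 4.3 The Strategy of the Oracle

Given $k\ge2$, set $n=2k^2$, $m=2n$ and $w=3$. Then $L=O(k^3)$. Periodic words have the form $[xy]$ with $x,y\in\mathbb F_2^n$.

For a matrix $R\in\mathbb F_2^{k\times n}$ with rows $R_1,\dots,R_k$, define an automaton $M_R$ as follows. While reading the $i$-th block $xy$ of $m$ bits, it computes $R_i\cdot x+R_i\cdot y$ using the states $0$ and $1$. On the last bit of the block it moves to state $0$ if this sum is zero, and otherwise to state $2$, which it never leaves. Only state $0$ is accepting. The periodic words accepted by $M_R$ form the set
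$$
Z_R=\{[xy]\mid Rx=Ry\}.
$$
By Lemmas 3 and 5, the TBoxes $\mathcal T^X_{M_R}$, $\mathcal T_{Z(M_R)}$ and $\mathcal T_{Z_R}$ are $\Sigma$-inseparable. The oracle will answer as if the target were $\mathcal T_{Z^*}$, where
$$
Z^*=\{[xx]\mid x\in\mathbb F_2^n\}.
$$

**Lemma 10.** *For every $\Sigma$-inclusion $\alpha$, the fraction of matrices $R$ for which $\mathcal T_{Z_R}$ and $\mathcal T_{Z^*}$ disagree on $\alpha$ is at most $2^{-k}$.*

*Proof.* Since $Z^*\subseteq Z_R$, disagreement means that $\mathcal T_{Z_R}\models\alpha$ and $\mathcal T_{Z^*}\not\models\alpha$. Suppose there is such an $R$, and let $Z$ be the intersection of all these sets $Z_R$. By Lemma 7, $\mathcal T_Z\models\alpha$. Hence $Z\supsetneq Z^*$, and $Z$ contains some $[xy]$ with $x\ne y$. Every disagreeing $R$ satisfies $R(x-y)=0$, and this equation holds for a fraction $2^{-k}$ of all matrices. ∎

**Lemma 11.** *Every DL-Lite$^\exists_{\mathcal R,\mathsf{horn}}$ TBox $\mathcal H$ with $\|\mathcal H\|<2^k$, over any signature, disagrees with $\mathcal T_{Z^*}$ on some test.*

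*Proof.* Otherwise Lemma 9 gives an NFA with at most $2^k$ states that accepts $[xy]$ iff $x=y$. Cut words at fixed levels into $2k$ pieces, each encoding $n$ bits. For every $x$, fix an accepting run on $[xx]$ and record its states at the $2k-1$ cuts. There are at most $2^{k(2k-1)}<2^n$ records, so two distinct vectors $x,y$ have the same record. Following the run for $x$ on the odd pieces and the run for $y$ on the even pieces gives an accepting run on $[xy]$, a contradiction. ∎

We can now prove the main result.

**Theorem 12.** *For every $k\ge2$ there are a signature $\Sigma$ and two families of DL-Lite$^\exists_{\mathcal R}$ TBoxes:*

- *(a) TBoxes with $|\mathcal T|=O(k^9)$ whose only symbol outside $\Sigma$ is one concept name;*
- *(b) TBoxes with signature $\Sigma$ and $\|\mathcal T\|=O(k^9)$.*

*Every learner for either family can be forced to pose $2^k-1$ queries, or to submit a hypothesis with $\|\mathcal H\|\ge2^k$, while it has seen only counterexamples of length $O(k^6)$.*

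*Consequently, neither DL-Lite$^\exists_{\mathcal R}$ nor DL-Lite$^\exists_{\mathcal R,\mathsf{horn}}$ TBoxes are polynomial query learnable with one hidden concept name. Nor are they polynomial query learnable without hidden symbols if size is measured by $\|\cdot\|$.*

*Proof.* Take the TBoxes $\mathcal T^X_{M_R}$ for (a) and $\mathcal T_{Z(M_R)}$ for (b). The size bounds are Lemma 5 and (2).

The oracle answers membership queries according to $\mathcal T_{Z^*}$. Given a hypothesis with $\|\mathcal H\|<2^k$, it returns a test provided by Lemma 11. Each answer is correct for every target that agrees with $\mathcal T_{Z^*}$ on the one inclusion involved. By Lemma 10, after at most $2^k-2$ answers a fraction of at least $2\cdot2^{-k}$ of the matrices is still consistent with all of them.

Let $R$ be one of these matrices. Since $k<n$, there are $x\ne y$ with $Rx=Ry$. Only a fraction $2^{-k}$ of all matrices satisfies this equation, so there is a consistent $R'$ with $R'x\ne R'y$. By Lemma 8, the targets for $R$ and $R'$ disagree on $A\sqsubseteq\langle[xy]\rangle V$. Thus the learner cannot yet halt, and the run so far is a legal run for the target given by $R$. ∎

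For uniformly random $R$, the same argument shows that a learner posing $t$ queries, with all hypotheses smaller than $2^k$, succeeds with probability at most $(t+1)2^{-k}$. So randomisation does not help.

**Corollary 13.** *With DL-Lite$^\exists_{\mathcal R}$ inclusions as membership queries and counterexamples, the following classes are not polynomial query learnable:*

1. *DL-Lite$^\exists_{\mathcal R}$ TBoxes whose only hidden symbol is one role name;*
2. *DL-Lite$_{\mathcal R}$ TBoxes with hidden symbols.*

*Proof.* For Point 1, replace $X$ by $\exists t.\top$ for a fresh role name $t$.

For Point 2, normalise the TBoxes in family (b). Introduce a hidden name $X_C$ for each subconcept $C$, and replace each right-hand side $C$ by $X_C$. For a concept name $C$, add $X_C\sqsubseteq C$. For $C=C_1\sqcap C_2$, add $X_C\sqsubseteq X_{C_1}$ and $X_C\sqsubseteq X_{C_2}$. For $C=\exists\rho.D$, take a hidden role name $t_C$ and add $X_C\sqsubseteq\exists t_C.\top$, $t_C\sqsubseteq\rho$ and $\exists t_C^-.\top\sqsubseteq X_D$.

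Both transformations preserve the $\Sigma$-reducts of models and produce TBoxes of length $O(k^9)$. ∎

## 5. Limits of Polynomial Time Learnability

Theorem 12 concerns learners whose hypotheses are DL-Lite TBoxes. We now allow any *polynomially evaluable* hypothesis language, that is, any language for which one can decide in polynomial time whether a given hypothesis accepts a given example. Size is measured by $|\cdot|$.

We use the following result. Its second sentence follows from the first by Angluin's (1988) simulation of equivalence queries with random examples.

**Theorem 14** (Angluin and Kharitonov, 1995)**.** *If inverting RSA, testing quadratic residuosity modulo a composite, or factoring Blum integers is intractable, then neither Boolean formulas nor NFAs over $\{0,1\}$ are polynomial time predictable with membership queries. Hence neither class is polynomial time learnable with membership and equivalence queries, for any polynomially evaluable hypothesis language, even if a bound on the size of the target is given.*

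We first show that a membership query can be answered by inspecting only a few words.

**Lemma 15.** *Given an oracle for membership in $Z$, one can decide whether $\mathcal T_Z$ entails a $\Sigma$-inclusion $\alpha$ in time polynomial in $|\alpha|+L$.*

*Proof.* By Lemma 6, the only non-trivial case is $\alpha=B\sqsubseteq C$ with $A$ a conjunct of $B$. For a node $c$ of $C$ and a level $i$, consider the last node on the path from the root to $c$ that is entered by an $r$-edge and carries a tag of level $i$. If it exists, let $a_i(c)$ be such a tag of this node. Let $Y$ be the set of all prefixes $a_1(c)\cdots a_j(c)$, $j\ge0$, whose letters are defined. We show that if $C$ holds at the root of $\mathcal I_Z$, then this is witnessed without trunk nodes outside $Y$.

Take a witnessing homomorphism $h$ and modify it from the root downwards:

- If $h(c)$ is an instance of $U$, send all proper descendants of $c$ to $\star$.
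- Otherwise, if $h(c)$ is a trunk node of level $j$, send each $r$-child of $c$ without a tag of level $j+1$ to the decoy of $h(c)$.

The result is again a homomorphism. Suppose that it maps $c$ to a trunk node $b_1\cdots b_j$ with $j\ge1$. The path to $c$ is then mapped to a walk that avoids $\star$ and all decoys. For $i\le j$, consider its last step from $b_1\cdots b_{i-1}$ to $b_1\cdots b_i$. This is an $r$-step, and the node of $C$ that it enters carries a tag of level $i$, necessarily $b_i$. Afterwards the walk stays in the subtree of $b_1\cdots b_i$, where its $r$-steps end in deeper trunk nodes or in unlabelled probe nodes. Hence $a_i(c)=b_i$, and $h(c)\in Y$.

It thus suffices to evaluate $C$ in the part of $\mathcal I_Z$ that consists of $\star$, the stubs, and the nodes in $Y$ with their decoys, hubs and probes. This part has polynomial size and can be built with one oracle call for each leaf in $Y$. ∎

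In particular, the $\Sigma$-consequences of $\mathcal T^X_M$ can be decided in polynomial time given $M$. So the following lower bound does not stem from the complexity of reasoning.

**Theorem 16.** *Under any of the assumptions of Theorem 14, neither of the following classes is polynomial time learnable with any polynomially evaluable hypothesis language:*

1. *the DL-Lite$^\exists_{\mathcal R}$ TBoxes $\mathcal T^X_M$, with $X$ hidden;*
2. *$\mathcal{EL}_{\mathsf{lhs}}$ TBoxes with one hidden concept name.*

*Proof.* We translate an unknown formula or NFA $f$ into a TBox $\mathcal T$ of polynomial size, and each input $u$ into a $\Sigma$-inclusion $\alpha_u$, such that:

- $\Sigma$ and $\alpha_u$ can be computed in polynomial time from the size bound and $u$;
- $\mathcal T\models\alpha_u$ iff $f$ accepts $u$;
- membership queries to $\mathcal T$ can be answered in polynomial time using membership queries to $f$.

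A learner for $\mathcal T$ then yields a learner for $f$. We forward each hypothesis $h$ as the predicate "$h$ accepts $\alpha_u$". If this is correct we stop, and otherwise we return the counterexample $u$ as $\alpha_u$. This contradicts Theorem 14.

*Point 1.* Let $f$ be a formula in negation normal form with $m$ variables, padded to exactly $k\ge2$ occurrences of literals. Evaluate it from left to right, skipping subformulas that can no longer affect the result. The position and value of the current literal determine either the result or the next literal to be inspected, which lies further to the right.

Hence an automaton $M$ with $w=k+2$ states can evaluate $f$ on $[u]$. Its state names the next literal or the result, and it inspects the $i$-th literal, if required, in the $i$-th copy of $u$. By Lemmas 3 and 5, $\mathcal T=\mathcal T^X_M$ is $\Sigma$-inseparable from $\mathcal T_Z$ for $Z=\{[u]\mid f(u)=1\}$. Take $A\sqsubseteq\langle[u]\rangle V$ as $\alpha_u$, and apply Lemmas 8 and 15.

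*Point 2.* Let $f$ be an NFA with states $1,\dots,n$. Let $\Sigma$ now consist of concept names $A,F,U$ and role names $r_0,r_1,t_0,\dots,t_n$. The TBox $\mathcal T$ consists of
$$
\begin{aligned}
\exists t_0\cdots t_{q-1}.X&\sqsubseteq A&&\text{for each initial state }q,\\
\exists t_p\cdots t_n\,r_b\,t_0\cdots t_{q-1}.X&\sqsubseteq X&&\text{for each transition }(p,b,q),\\
\exists t_p\cdots t_n.F&\sqsubseteq X&&\text{for each accepting state }p,\\
\exists t_it_j.\top&\sqsubseteq U&&\text{whenever }j\ne i+1,\\
\exists\rho.U&\sqsubseteq U&&\text{for each role name }\rho\in\Sigma,\\
U&\sqsubseteq A.
\end{aligned}
$$
Put $\pi=t_0\cdots t_n$. For $u=b_1\cdots b_l$, let $\hat u=\pi r_{b_1}\pi\cdots r_{b_l}\pi$, and let $\alpha_u$ be $\exists\hat u.F\sqsubseteq A$.

The concept names that subsume a concept $C$ over $\Sigma$ are found by applying these CIs as rules to the tree of $C$. Call $C$ *faulty* if it contains $U$, or two consecutive edges $t_i,t_j$ with $j\ne i+1$. No rule derives $F$. The root satisfies $U$ after rule application iff $C$ is faulty, and then it also satisfies $A$.

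Suppose that $C$ is not faulty. An occurrence of $X$ directly below a $t_{q-1}$-edge can then be derived only by a rule with $p=q$. So derivations of $A$ correspond to accepting runs of $f$. Thus $\mathcal T\models C\sqsubseteq A$ iff $A$ is a top-level conjunct of $C$, or some path from the root to a node labelled $F$ spells $\hat u$ for an accepted $u$. This can be checked with at most $|C|$ membership queries to $f$. Since the left-hand side of $\alpha_u$ is not faulty, $\mathcal T\models\alpha_u$ iff $f$ accepts $u$. ∎

## 6. Related Work

**Exact Learning of TBoxes.** The closest work is that of Konev et al. (2018). Their lower bound for $\mathcal{EL}$ also uses an oracle that answers according to a theory too large to be submitted, a strategy that goes back to Angluin (1988, 1990). Our decoys play a role similar to their full binary tree. Their large theory, however, is compressed by linearly many auxiliary concept names, whereas Lemma 11 holds for arbitrary auxiliary symbols.

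Konev, Ozaki and Wolter (2016) proved that DL-Lite$^\exists_{\mathcal R}$ is not polynomial query learnable when the examples are ABoxes with arbitrary conjunctive queries. That proof uses counterexamples with the query $\exists x\,M(x)$, which do not reveal where $M$ holds. Our counterexamples are ordinary CIs. Ozaki, Persia and Mazzullo (2020) study learning up to query inseparability over a fixed ABox. These works and the survey by Ozaki (2020) give the learner the full signature. We are not aware of an earlier lower bound for learning DL-Lite TBoxes with hidden symbols or shared subconcepts.

**Reasoning with Inverse Roles.** Homomorphisms that turn back towards the root of a canonical model are a known source of hardness for query answering (Kikot et al., 2011) and for inseparability (Botoeva et al., 2016). The concepts $V$ and $W$ use this phenomenon to express a disjunction, in the spirit of the forcing technique of Jančar and Srba (2008).

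**Automata and Communication.** Repeating the input so that an automaton can read it several times is due to Pitt and Warmuth (1990). Their reduction does not withstand membership queries, since the learner can ask about other inputs. Lemma 3 removes this possibility. Random parity checks for equality and the crossing argument in Lemma 11 are classical (Kushilevitz and Nisan, 1997). Representing a state by an offset within a block of padding resembles an encoding used by Mika and Szykuła (2021) for Kleene stars of finite languages.

## 7. Conclusion

The polynomial query learnability of DL-Lite$^\exists_{\mathcal R}$ and DL-Lite$^\exists_{\mathcal R,\mathsf{horn}}$ TBoxes cannot be extended to even one hidden symbol, nor to a bound that is polynomial in the number of distinct subconcepts. Under cryptographic assumptions, the polynomial time learnability of $\mathcal{EL}_{\mathsf{lhs}}$ TBoxes also fails with one hidden concept name.

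Two questions remain. First, we have not optimised the exponent. Enumerating hypotheses gives an upper bound of $2^{O(N\log N)}$ for targets of size $N$, against our lower bound of $2^{\Omega(N^{1/9})}$. Second, the $\mathcal{EL}_{\mathsf{lhs}}$ construction uses its hidden name to express alternatives, which sharing of subconcepts alone does not provide. It therefore leaves open whether $\mathcal{EL}_{\mathsf{lhs}}$ TBoxes with known signature can be learned in time polynomial in $\|\mathcal T\|$ and the size of the counterexamples.
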